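\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Affine invariance of minimal liftings\\ and an intrinsic form of the covering property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Paat proved that affine transformations preserve the covering property of the lifting region when $S$ consists of the points of a translated lattice in a rational polyhedron. We prove this for every closed set $S$ and every $S$-free convex neighborhood of the origin. The proof gives an explicit bijection between all minimal liftings, whether or not the covering property holds. In the setting of Basu and Paat we also show that $B$ has the covering property exactly when each $S$-free homothet of $B$ lies in a translate of $B$ by a period of $S$. This criterion removes the boundedness hypothesis from their limit theorem and identifies the rational simplices with the covering property as those coming from symmetric semigroups. As applications, we answer their question on numbers of facets, and we construct sets with the covering property, in every dimension $n\ge3$, that their three operations cannot produce from lower dimensions.
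\end{abstract}

\section{Introduction}

\paragraph{Cut-generating pairs and liftings.} Fix a nonempty closed set $S\subseteq\R^n\setminus\{0\}$. For matrices $R$ and $P$ with columns $r_1,\dots,r_k$ and $p_1,\dots,p_\ell$ in $\R^n$, put
\[
X_S(R,P):=\{(x,y)\in\R^k_+\times\Z^\ell_+ : Rx+Py\in S\}.
\]
Two functions $\psi,\pi:\R^n\to\R$ form a \emph{cut-generating pair} for $S$ if the inequality $\sum_i\psi(r_i)x_i+\sum_j\pi(p_j)y_j\ge1$ holds on $X_S(R,P)$ for all $R$ and $P$. Different choices of $S$ model linear, conic and complementarity problems with integer variables~\cite{CCDLM}.

The function $\psi$ usually comes from a closed convex set $B$ with $0\in\intr(B)$ that is \emph{$S$-free}, meaning that $\intr(B)\cap S=\emptyset$. A \emph{representation} of $B$ is a sublinear function $\psi:\R^n\to\R$ with $B=\{r:\psi(r)\le1\}$. There is always a pointwise smallest representation~\cite{BCZ,CCDLM}, which we denote by $\psi_B$. A \emph{lifting} of $\psi$ is a function $\pi$ such that $(\psi,\pi)$ is a cut-generating pair; $\psi$ itself is one. The strongest cuts come from the liftings that are \emph{minimal} in the pointwise order.

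\paragraph{The covering property.} Minimal liftings are periodic with respect to the group
\[
W_S:=\{w\in\R^n: s+\lambda w\in S\ \text{ for all } s\in S,\ \lambda\in\Z\}.
\]
The \emph{lifting region}, which goes back to Dey and Wolsey~\cite{DW}, is
\[
R_\psi:=\{r\in\R^n:\pi(r)=\psi(r)\ \text{ for all minimal liftings $\pi$ of $\psi$}\}.
\]
We say that $\psi$ has the \emph{covering property} if $R_\psi+W_S=\R^n$, and that $B$ has it if $\psi_B$ does. In this case the only minimal lifting is
\[
\psi^*(x):=\inf_{w\in W_S}\psi(x+w).
\]

The sets and functions just defined depend on where the origin lies in $B$. For a translated lattice $S$ and a maximal $S$-free set $B$, the covering property nevertheless does not. Basu, Cornu\'ejols and K\"oppe~\cite{BCK} proved this for simplicial polytopes, and Averkov and Basu~\cite{AB} in general, both by computing volumes. Basu and Paat~\cite[Theorem 3.1]{BP} used the invariance of domain to prove invariance under all invertible affine maps, when $S$ is a translated lattice intersected with a rational polyhedron and $B$ is maximal $S$-free. They also showed that coproducts and certain limits preserve the property. For the same sets $S$, Basu, Dey and Paat~\cite[Theorem 14]{BDP} proved the translation invariance of a sufficient condition for \emph{one point fixability}. This is the property that, at some point $p$, exactly one minimal lifting attains the least possible value of $\pi(p)$. All of these arguments work with polyhedral descriptions of the regions involved. Such descriptions are not available for general $S$, although liftings are useful there too, for instance for quadratic constraints~\cite{CMS}.

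\paragraph{Statement of Results.}
\begin{enumerate}
\item The affine invariance theorem holds for every closed set $S$, every $S$-free closed convex set $B$ with the origin in its interior, and every representation of $B$ (Theorem~\ref{thm:inv}). No lattice structure, polyhedrality or maximality is needed. The conclusion is also stronger than in~\cite{BP}. The transformation induces a bijection between the two sets of minimal liftings, and a homeomorphism of $\R^n$ that carries one covered set $R_\psi+W_S$ onto the other. So uniqueness of the minimal lifting and one point fixability are invariant as well.

\item For the sets $S$ and $B$ studied in~\cite{BP}, the covering property holds if and only if
\begin{center}
\emph{every $S$-free homothet of $B$ is contained in $B+w$ for some $w\in W_S$}
\end{center}
(Theorem~\ref{thm:hom}). The same is true for bounded maximal $S$-free sets whenever $S$ has empty interior. The criterion mentions neither the origin nor the lifting region.

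\item The limit theorem~\cite[Theorem 5.7]{BP} remains true without its hypothesis that $B\cap\conv(S)$ is a polytope (Theorem~\ref{thm:limit}). The coproduct theorem~\cite[Theorem 4.1(iii)]{BP} has a converse (Proposition~\ref{prop:copr}).

\item Maximal lattice-free sets with the covering property exist in $\R^n$ with any number of facets from $2$ to $2^n$ (Theorem~\ref{thm:facets}). This answers~\cite[Question 6.1]{BP}. A rational maximal lattice-free simplex has the covering property if and only if an associated semigroup is symmetric (Theorem~\ref{thm:simplex}). The characterizations in~\cite{BCK,AB} require facets with a single lattice point in their relative interior. Finally, in every dimension $n\ge3$ there are infinitely many simplices with the covering property that cannot be built from lower-dimensional sets by affine maps, coproducts and limits (Theorem~\ref{thm:new}). In the plane, the coproduct construction of~\cite{AB} gives all examples.
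\end{enumerate}

For cutting planes, result 1 means that a minimal lifting found for one position of the point to be separated can be reused at every other position in $\intr(B)$. Each new coefficient is the root of a monotone equation in one variable. Result 4 supplies new sets for which $\psi^*$ gives the best possible coefficients.

\section{Preliminaries}

We write $\rec$ and $\lin$ for the recession cone and the lineality space, $\epi f$ for the epigraph of $f$, and $f^+$ for $\max\{f,0\}$. A \emph{homothet} of $B$ is a set $x+\lambda B$ with $x\in\R^n$ and $\lambda>0$. If $\psi$ represents $B$, then $\intr(B)=\{\psi<1\}$ and $\psi^+$ is the gauge of $B$. Results of~\cite{AB,BDP,BP} are numbered as in the arXiv versions.

\paragraph{Properties of liftings.} Let $\psi$ represent an $S$-free set. By sublinearity, the continuous columns can be merged into one. Hence $\pi$ is a lifting of $\psi$ if and only if
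\begin{equation}\label{eq:valid}
\psi\Big(s-\sum_{j=1}^Np_j\Big)+\sum_{j=1}^N\pi(p_j)\ge1\qquad\text{for all } s\in S,\ N\ge0,\ p_1,\dots,p_N\in\R^n,
\end{equation}
where the $p_j$ need not be distinct. Define
\[
\cF(\psi):=\{f:\R^n\to\R \;:\; f(x+r)\le f(x)+\psi(r)\ \text{ for all } x,r\in\R^n\}.
\]
The defining condition says that $\epi f+\epi\psi\subseteq\epi f$. The class $\cF(\psi)$ contains $\psi$, and its members are Lipschitz.

\begin{prop}\label{prop:lift}
Let $\psi$ represent an $S$-free set.
\begin{itemize}
\item[(i)] For every lifting $\pi$ there is a minimal lifting $\pi_0\le\pi$. Minimal liftings are $W_S$-periodic.
\item[(ii)] The minimal liftings are exactly the minimal elements among the liftings that belong to $\cF(\psi)$. Each of them is at most $\psi$.
\end{itemize}
\end{prop}

Part (i) is~\cite[Propositions A.2 and A.3]{BP}. Part (ii) is standard, and a proof is in the Appendix. We also use the identities $W_{M(S)+m}=MW_S$, for invertible $M$, and $W_{S_1\times S_2}=W_{S_1}\times W_{S_2}$ from~\cite[Proposition 2.2]{BP}.

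\paragraph{Polyhedrally-truncated affine lattices.} In this paper the term means a set $S=(b+\Z^n)\cap Q$, where $b\notin\Z^n$, $Q$ is a rational polyhedron and, as in~\cite{BCCZ}, $\conv(S)$ is full-dimensional. Then $\conv(S)$ is a polyhedron. Other lattices reduce to $\Z^n$ by a linear map. The following facts come from~\cite{BCCZ,BCCCZ} and are collected in~\cite[Section 2]{BP}. They are not used in Section~\ref{sec:inv}.

\begin{prop}\label{prop:facts}
Let $S$ be a polyhedrally-truncated affine lattice and let $B$ be a maximal $S$-free convex set with $0\in\intr(B)$. Then $B$ is a polyhedron, and each facet has a point of $S$ in its relative interior. If $B=\{r:a_i\cdot r\le1,\ i\in I\}$ is an irredundant description, then $\psi:=\psi_B$ is given by $\psi(r)=\max_{i\in I}a_i\cdot r$, and
\begin{itemize}
\item[(i)] $R_\psi=\{r:\psi(r)+\psi(s-r)=1\text{ for some }s\in S\}$.
\end{itemize}
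If $B$ is not a halfspace, then moreover:
\begin{itemize}
\item[(ii)] the cone $K:=\rec(B\cap\conv(S))$ lies in $\lin(B)$ and is generated by finitely many integer vectors;
\item[(iii)] $R_\psi=Y+L_B$, where $Y$ is compact and $L_B:=\{r:a_i\cdot r=a_j\cdot r\text{ for all }i,j\in I\}$.
\end{itemize}
\end{prop}

For fixed $s\in B\cap S$, the equation in (i) describes the spindle $R(s,B)$ of~\cite{BP}.

\section{Minimal liftings are preserved under affine transformations}\label{sec:inv}

In this section $S\subseteq\R^n\setminus\{0\}$ is any nonempty closed set, $B$ is any closed convex $S$-free set with $0\in\intr(B)$, and $\psi$ is any representation of $B$.

\begin{theorem}[General Invariance Theorem]\label{thm:inv}
Let $T(x)=Mx+m$ be an invertible affine map, let $S'=T(S)$ and $B'=T(B)$, and assume $0\in\intr(B')$. For $f:\R^n\to\R$ put
\[
\Phi_f(x):=Mx+f(x)\,m .
\]
If $f$ is $\psi$ or a minimal lifting of $\psi$, then $\Phi_f$ is a bi-Lipschitz homeomorphism of $\R^n$. The functions $f':=f\circ\Phi_f^{-1}$ have the following properties.
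\begin{itemize}
\item[(i)] $\psi'$ is a representation of $B'$. If $\psi=\psi_B$, then $\psi'=\psi_{B'}$.
\item[(ii)] The map $\pi\mapsto\pi'$ is a bijection from the minimal liftings of $\psi$ for $S$ to the minimal liftings of $\psi'$ for $S'$.
\item[(iii)] For every minimal lifting $\pi$ of $\psi$,
\[
\Phi_\pi(R_\psi)=R_{\psi'}\qquad\text{and}\qquad\Phi_\pi(R_\psi+W_S)=R_{\psi'}+W_{S'} .
\]
\item[(iv)] Each of the following holds for $\psi$ if and only if it holds for $\psi'$: the covering property, uniqueness of the minimal lifting, and one point fixability.
\end{itemize}
\end{theorem}

For a polyhedron $B$, the linear pieces $r\mapsto Mr+(a_i\cdot r)m$ of $\Phi_\psi$ are the maps that Basu and Paat apply to individual spindles, and they are the starting point of our proof. A formula of the same kind moves the distinguished point in~\cite[Theorem 14]{BDP}. We apply one linear map of $\R^{n+1}$ to the graphs of all the functions at once, so that there is nothing to patch together.

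\paragraph{Shearing graphs.} Define the invertible linear map $\widehat T(x,t):=(Mx+tm,\,t)$. Let $c:=T^{-1}(0)=-M^{-1}m$. The assumption $0\in\intr(B')$ says that $\psi(c)<1$.

\begin{lemma}[Shear Lemma]\label{lem:shear}
For every $f\in\cF(\psi)$ there is a function $f':\R^n\to\R$ such that, for all $x\in\R^n$ and $t\in\R$,
\begin{equation}\label{eq:sign}
f'(Mx+tm)-t\quad\text{and}\quad f(x)-t\quad\text{have the same sign in }\{-,0,+\}.
\end{equation}
Thus $\widehat T$ maps the graph and the epigraph of $f$ onto those of $f'$. The map $\Phi_f$ is bijective, with inverse $y\mapsto M^{-1}y+f'(y)c$, and $f'=f\circ\Phi_f^{-1}$.
\end{lemma}

\begin{proof}
For $y\in\R^n$ consider the continuous function $g_y(t):=t-f(M^{-1}y+tc)$. Since $f\in\cF(\psi)$, for $t_2>t_1$ we have
\[
g_y(t_2)-g_y(t_1)\ge(t_2-t_1)(1-\psi(c)).
\]
So $g_y$ is an increasing bijection of $\R$. Let $f'(y)$ be its zero. Then $g_y(t)$ has the sign of $t-f'(y)$. For $y=Mx+tm$ we have $g_y(t)=t-f(x)$, which gives~\eqref{eq:sign}. The statements about $\Phi_f$ follow from $\widehat T(x,f(x))=(\Phi_f(x),f(x))$ and $\widehat T^{-1}(y,t)=(M^{-1}y+tc,t)$.
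\end{proof}

\begin{lemma}\label{lem:order}
The function $\psi'$ represents $B'$, and $(\psi_B)'=\psi_{B'}$. The map $f\mapsto f'$ is an order isomorphism from $\cF(\psi)$ to $\cF(\psi')$.
\end{lemma}

\begin{proof}
The set $\epi\psi'=\widehat T(\epi\psi)$ is a convex cone, so the finite function $\psi'$ is sublinear. Taking $t=1$ in~\eqref{eq:sign} gives $\{\psi'\le1\}=B'$. Applying $\widehat T$ to $\epi f+\epi\psi\subseteq\epi f$ shows that $f'\in\cF(\psi')$. Since $\widehat T$ preserves inclusions of epigraphs, the construction preserves the pointwise order.

Because $0\in\intr(B)$, the same construction applies to $S'$, $B'$, $\psi'$ and $T^{-1}$. Its linear map is $\widehat T^{-1}$, so it inverts $f\mapsto f'$. This proves the last assertion. Letting $\psi$ vary, we obtain in the same way an order isomorphism from the representations of $B$ to those of $B'$. It sends the smallest one to the smallest one.
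\end{proof}

\begin{lemma}\label{lem:valid}
A function $\pi\in\cF(\psi)$ is a lifting of $\psi$ for $S$ if and only if $\pi'$ is a lifting of $\psi'$ for $S'$.
\end{lemma}

\begin{proof}
Take $s\in S$ and $p_1,\dots,p_N\in\R^n$. Put $p_j':=\Phi_\pi(p_j)$ and
\[
t:=1-\sum_j\pi(p_j)=1-\sum_j\pi'(p_j').
\]
Then $T(s)-\sum_jp_j'=M(s-\sum_jp_j)+tm$. By~\eqref{eq:sign} for $f=\psi$,
\[
\psi\Big(s-\sum_jp_j\Big)\ge t\iff\psi'\Big(T(s)-\sum_jp'_j\Big)\ge t .
\]
The maps $T:S\to S'$ and $\Phi_\pi:\R^n\to\R^n$ are bijections, so the two systems~\eqref{eq:valid} are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
The function $\psi$ and its minimal liftings belong to $\cF(\psi)$. For any $f$ in this class both $f$ and $f'$ are Lipschitz, so $\Phi_f$ is bi-Lipschitz by Lemma~\ref{lem:shear}. Part (i) is contained in Lemma~\ref{lem:order}. By Lemmas~\ref{lem:order} and~\ref{lem:valid}, the liftings in $\cF(\psi)$ and the liftings in $\cF(\psi')$ form isomorphic ordered sets. Proposition~\ref{prop:lift}(ii) now gives (ii).

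A point $r$ lies in $R_\psi$ exactly when $(r,\psi(r))$ lies on the graph of every minimal lifting. Since $\widehat T$ maps graphs to graphs, (ii) yields $\Phi_\psi(R_\psi)=R_{\psi'}$. If $\pi$ is a minimal lifting, $r\in R_\psi$ and $w\in W_S$, then $\pi(r+w)=\psi(r)$, and hence
\[
\Phi_\pi(r+w)=\Phi_\psi(r)+Mw .
\]
Together with $W_{S'}=MW_S$, this proves (iii).

A minimal lifting exists, so (iii) gives the invariance of the covering property. Invariance of uniqueness follows from (ii). Finally, suppose that all minimal liftings of $\psi$ satisfy $\pi(p)\ge t$, with equality for exactly one. By~\eqref{eq:sign} and (ii), the same is true of the minimal liftings of $\psi'$ at the point $Mp+tm$. The converse follows by using $T^{-1}$.
\end{proof}

\begin{remark}
The covering property does occur for nonpolyhedral sets. In $\R^2\times\R\times\R$ let
\[
S=\{(x,z,u):\|x\|+z\ge1,\ u\in\tfrac12+\Z\},\qquad\psi(x,z,u)=\tfrac12(\|x\|+z)+|u|.
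\]
For $r=(x,z,u)$ with $|u|\le\frac12$, one of the points $s=(x,1-\|x\|,\pm\frac12)\in S$ satisfies $\psi(r)+\psi(s-r)=1$. Then~\eqref{eq:valid} forces $\pi(r)\ge\psi(r)$ for every lifting $\pi$, so $r\in R_\psi$. As $(0,0,1)\in W_S$, the covering property holds.
\end{remark}

\section{The covering property is determined by homothets}

Theorem~\ref{thm:inv} suggests that the covering property can be stated without an origin. The link to such a statement is the function
\[
d_\psi(x):=\inf_{s\in S}\psi(s-x).
\]

\begin{theorem}[Homothet Criterion]\label{thm:hom}
Let $B$ be a maximal $S$-free convex set with $0\in\intr(B)$, and let $\psi=\psi_B$. Assume that $S$ is a polyhedrally-truncated affine lattice, or that $S$ has empty interior and $B$ is bounded. Then the following are equivalent.
\begin{itemize}
\item[(i)] $B$ has the covering property.
\item[(ii)] $\psi^*(x)+d_\psi(x)=1$ for all $x\in\R^n$.
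\item[(iii)] Every $S$-free homothet of $B$ is contained in $B+w$ for some $w\in W_S$.
\end{itemize}
\end{theorem}

For $S=b+\Z^n$, condition (ii) is the symmetry condition $\psi^*(x)+\psi^*(b-x)=1$ of Gomory and Johnson~\cite{GJ}. In that case its equivalence with (i) is known; see~\cite{DW,BCCCZ} and~\cite[Proposition 1.2]{AB}. The point of the theorem is condition (iii). A related idea appears in~\cite{CMS}, where translations that keep a set $S$-free are used for monoidal strengthening.

\paragraph{The covered set.} Subadditivity gives $\psi+d_\psi\ge1$. Since $d_\psi$ is $W_S$-periodic,
\begin{equation}\label{eq:ge}
\psi^*+d_\psi\ge1 .
\end{equation}
In particular both functions are finite. They are Lipschitz, being infima of uniformly Lipschitz functions. The homothet $x+\lambda B$ is $S$-free if and only if $\lambda\le d_\psi(x)$. So maximality of $B$ gives $d_\psi(0)=1$.

\begin{lemma}\label{lem:covered}
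Let $B$ be maximal $S$-free with $0\in\intr(B)$, and let $\psi=\psi_B$. If $B$ is bounded, or if $S$ is a polyhedrally-truncated affine lattice, then the infima defining $\psi^*$ and $d_\psi$ are attained, and
\[
R_\psi=\{\psi+d_\psi=1\},\qquad R_\psi+W_S=\{\psi^*+d_\psi=1\}.
\]
\end{lemma}

\begin{proof}
We begin with attainment. For bounded $B$ it follows from compactness, because $S$ and $W_S$ are closed. Now let $S$ be a polyhedrally-truncated affine lattice. If $B$ is a halfspace, then $\psi$ is linear, vanishes on $W_S$, and attains its minimum $1$ on $S$. Otherwise fix $y\in\R^n$ and $\tau\in\R$. The polyhedron $\{z\in\conv(S):\psi(z-y)\le\tau\}$ is empty or has the recession cone $K$ of Proposition~\ref{prop:facts}(ii). The projection along the rational subspace $\spn K$ maps this polyhedron to a bounded set, and maps $b+\Z^n$ to a translated lattice. As $\psi$ is constant along $\spn K$, the expression $\psi(s-y)$ takes only finitely many values $\le\tau$ for $s\in S$. This settles $d_\psi$. It also settles $\psi^*$, since for any fixed $s_0\in S$,
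\begin{equation}\label{eq:star}
\psi^*(x)=\inf\{\psi(s-(s_0-x)) : s\in s_0+W_S\},\qquad s_0+W_S\subseteq S .
\end{equation}

By~\eqref{eq:valid} and Proposition~\ref{prop:lift}(ii), every minimal lifting satisfies $1-d_\psi\le\pi\le\psi$. Hence $\{\psi+d_\psi=1\}\subseteq R_\psi$. For polyhedrally-truncated affine lattices, the reverse inclusion follows from Proposition~\ref{prop:facts}(i).

Suppose instead that $B$ is bounded and that $\theta:=\psi(r)+d_\psi(r)>1$. Then $r\ne0$, so $\psi(r)>0$. Let $\pi(r):=\psi(r)/\theta$, and let $\pi:=\psi$ elsewhere. By subadditivity, \eqref{eq:valid} only needs to be checked when $N\ge1$ and $p_1=\dots=p_N=r$. Using $\psi\ge0$, we get
\[
\psi(s-Nr)+N\pi(r)\ge\frac{\psi(s-Nr)+N\psi(r)}{\theta}\ge\frac{\psi(s-r)+\psi(r)}{\theta}\ge1 .
\]
So $\pi$ is a lifting, and any minimal lifting below it shows that $r\notin R_\psi$.

The formula for $R_\psi+W_S$ follows from the formula for $R_\psi$, the periodicity of $d_\psi$, \eqref{eq:ge}, and the attainment of $\psi^*$.
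\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Put $X:=R_\psi+W_S$ and $D:=\{d_\psi>0\}$. By Lemma~\ref{lem:covered}, the set $X$ is closed and (i) is equivalent to (ii).

Under either hypothesis, $\psi$ is a maximum of linear functions, each of which has supremum exactly $1$ over $B$. Therefore $x+\lambda B\subseteq B+w$ if and only if $\psi(x-w)\le1-\lambda$. So (iii) says that $\psi^*(x)\le1-\lambda$ whenever $0<\lambda\le d_\psi(x)$. By~\eqref{eq:ge}, this means $D\subseteq X$. In particular (i) implies (iii).

Conversely, assume $D\subseteq X$. We show that $X=\R^n$.

\emph{Case 1: $B$ is bounded and $S$ has empty interior.} Then $D=\R^n\setminus S$ is dense, and $X$ is closed.

\emph{Case 2: $S$ is a polyhedrally-truncated affine lattice and $\psi\ge0$.} Since $d_\psi$ is attained, $\R^n\setminus D=S-\{\psi=0\}$. This set lies in countably many hyperplanes, so $D$ is again dense.

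\emph{Case 3: $S$ is a polyhedrally-truncated affine lattice and $\psi(v)<0$ for some $v$.} If $B$ is a halfspace, then $R_\psi=\R^n$. Otherwise let $L:=\spn W_S$. By Proposition~\ref{prop:facts}(iii),
\[
\{\psi<1\}\subseteq D\subseteq X\subseteq Y+L_B+L .
\]
The set on the left contains arbitrarily large balls and $Y$ is compact, so $L_B+L=\R^n$. Write $v=l+u$ with $l\in L_B$ and $u\in L$. The numbers $a_i\cdot l$ all coincide, so $\psi(v)=\psi(l)+\psi(u)$. Inequality~\eqref{eq:ge} at the origin gives $\psi\ge0$ on $W_S$, and hence on $L$ by homogeneity and continuity. Thus $\psi(l)<0$. For any $x$ and large $t$ we now have $x+tl\in\{\psi<1\}\subseteq X$. Since $X+L_B=X$, it follows that $x\in X$.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:inv}, the criterion needs some hypothesis on $S$. If $B$ is the Euclidean unit ball and $S=\R^n\setminus\intr(B)$, then (iii) holds. But $W_S=\{0\}$, and $R_\psi=B$ by Lemma~\ref{lem:covered}.
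\end{remark}

\section{Coproducts and limits of maximal $S$-free sets}

Throughout this section, $S$, $S_1$ and $S_2$ are polyhedrally-truncated affine lattices, and all maximal free sets have the origin in their interior.

\paragraph{Coproducts.} For $h=1,2$ let $B_h$ be maximal $S_h$-free and let $\psi_h=\psi_{B_h}$. For $0<\mu<1$, the \emph{coproduct} of $B_1/\mu$ and $B_2/(1-\mu)$ is
\begin{equation}\label{eq:copr}
B=\{\psi\le1\},\qquad\psi(x_1,x_2):=\mu\psi_1(x_1)+(1-\mu)\psi_2(x_2).
\end{equation}
By~\cite[Section 4]{BP}, this set is maximal $S_1\times S_2$-free and $\psi=\psi_B$. The ``if'' part of the next statement is~\cite[Theorem 4.1(iii)]{BP}.

\begin{prop}\label{prop:copr}
The set~\eqref{eq:copr} has the covering property if and only if both $B_1$ and $B_2$ do.
\end{prop}

\begin{proof}
The infima over $S_1\times S_2$ and $W_{S_1}\times W_{S_2}$ separate, so
\[
(\psi^*+d_\psi)(x_1,x_2)=\mu\,(\psi_1^*+d_{\psi_1})(x_1)+(1-\mu)\,(\psi_2^*+d_{\psi_2})(x_2).
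\]
Now apply~\eqref{eq:ge} and Theorem~\ref{thm:hom}.
\end{proof}

\paragraph{Limits.} When $B\cap\conv(S)$ is unbounded, the points of $S$ that attain our infima may escape to infinity along a sequence of sets. We therefore need an estimate that holds on all of $S$.

\begin{lemma}\label{lem:est}
Let $B$ be a maximal $S$-free set that is not a halfspace, let $\psi=\psi_B$, and let $y\in\R^n$. There is a constant $\kappa>0$ with the following property. If $\varepsilon>0$ and $\rho$ is a sublinear function with $\rho\ge1$ on $S$ and $\rho\le\psi^++\varepsilon\|\cdot\|$, then
\[
\rho(s-y)\ge\psi(s-y)-\kappa\varepsilon\,(1+|\psi(s-y)|)\qquad\text{for all }s\in S .
\]
\end{lemma}

\begin{proof}
We use the notation of Proposition~\ref{prop:facts}. For $i\in I$ choose $z_i\in S$ in the relative interior of the $i$th facet. Choose $\eta>0$ such that $\psi(z_i-v)=1-a_i\cdot v>0$ whenever $i\in I$ and $\|v\|\le\eta$. Let $\beta$ be the sum of the norms of finitely many integer generators of $K$. Rounding coefficients up shows that every vector of $K$ can be moved into $K\cap\Z^n$ by adding some $e\in K$ with $\|e\|\le\beta$.

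Hoffman's theorem~\cite{H} bounds the distance from a point to a fixed nonempty polyhedron by a constant times the largest violation of its inequalities. So the distance from $s\in S$ to $B\cap\conv(S)$ is at most a constant times $\psi(s)-1$. Moreover $\psi(s)\le\psi(s-y)+\psi(y)$, and $B\cap\conv(S)$ is the sum of a polytope and $K$. Hence we can write
\[
s-y=p+u,\qquad u\in K,\qquad1+\|p\|\le\kappa_1(1+|\psi(s-y)|),
\]
with $\kappa_1$ independent of $s$.

Put $\delta:=\eta/(1+\|p\|)$, and choose $e$ as above for the vector $\delta u$. Since $K\subseteq\rec(\conv(S))$, the point
\[
z_i+\delta u+e=(z_i-\delta p)+\delta(s-y)+e
\]
belongs to $S$. Since $K\subseteq\lin(B)$, we have $\psi(e)=0$ and $a_i\cdot p=a_i\cdot(s-y)$. Consequently
\begin{align*}
1&\le\rho(z_i-\delta p)+\delta\rho(s-y)+\rho(e)\\
&\le1-\delta\,a_i\cdot(s-y)+\delta\rho(s-y)+\varepsilon(\|z_i\|+\eta+\beta).
\end{align*}
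Divide by $\delta$ and maximize over $i$. The claim follows with $\kappa=\kappa_1(\max_i\|z_i\|+\eta+\beta)/\eta$.
\end{proof}

We write $B_t\to B$ if every point of $\intr(B)$ lies in $B_t$ for all large $t$. The convergence of inequality descriptions used by Basu and Paat implies this~\cite[Proposition 5.3]{BP}.

\begin{theorem}\label{thm:limit}
Let $B$ and $B_1,B_2,\dots$ be maximal $S$-free sets with $B_t\to B$. If every $B_t$ has the covering property, then so does $B$.
\end{theorem}

\begin{proof}
We may assume that $B$ is not a halfspace. Let $\psi=\psi_B$, and fix $x\in\R^n$ and $s_0\in S$. Take $\kappa$ as in Lemma~\ref{lem:est}, valid for both $y=x$ and $y=s_0-x$. Let $0<\varepsilon<1/\kappa$.

The set $\{\psi^++\varepsilon\|\cdot\|\le1\}$ is a compact subset of $\intr(B)$. It lies in the convex hull of finitely many points of $\intr(B)$, and hence in some $B_t$. Comparing gauges shows that $\rho:=\psi_{B_t}$ satisfies the hypotheses of Lemma~\ref{lem:est}. The function $\tau\mapsto\tau-\kappa\varepsilon(1+|\tau|)$ is increasing. So we may take infima in the lemma, over $S$ and, as in~\eqref{eq:star}, over $s_0+W_S$. With Theorem~\ref{thm:hom} for $B_t$, this gives
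\[
1=\rho^*(x)+d_\rho(x)\ge\psi^*(x)+d_\psi(x)-\kappa\varepsilon\,(2+|\psi^*(x)|+|d_\psi(x)|).
\]
Let $\varepsilon\to0$, and apply~\eqref{eq:ge} and Theorem~\ref{thm:hom} to $B$.
\end{proof}

\section{Application: Which lattice-free sets have the covering property?}

Let $B$ be a full-dimensional maximal $\Z^n$-free, or \emph{maximal lattice-free}, convex set. We say that $B$ has the covering property if $B-f$ has it with respect to $\Z^n-f$, where $f\in\intr(B)$. The choice of $f$ does not matter. By Theorem~\ref{thm:hom}, the property holds exactly when each lattice-free homothet of $B$ lies in an integer translate of $B$. Recall that a lattice-free polyhedron is maximal if every facet has an integer point in its relative interior.

\paragraph{Numbers of facets.} Basu and Paat realized $2,3,4,5,6$ and $8$ facets in $\R^3$, and asked which numbers occur in $\R^n$. The construction below is the coproduct of Averkov and Basu~\cite[Section 5]{AB}. We only add the choice of centers and the count.

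\begin{theorem}\label{thm:facets}
For $2\le k\le2^n$ there is a maximal lattice-free set in $\R^n$ with $k$ facets and the covering property. If $k\ge n+1$, it can be chosen to be a polytope.
\end{theorem}

\begin{proof}
Condition (iii) of Theorem~\ref{thm:hom} passes from $B$ to $B\times\R$, so it suffices to construct the polytopes. We use induction on $n$, starting from $[0,1]$.

Let $B\subseteq\R^{n-1}$ be a maximal lattice-free polytope with $k$ facets and the covering property. For $c\in B$ and $\gamma\in[0,1]$ put
\[
B_1:=B-c,\qquad B_2:=[0,1]-\gamma,\qquad C:=2\conv\big((B_1\times\{0\})\cup(\{0\}\times B_2)\big).
\]
If $c$ and $\gamma$ are interior points, then $C$ is the set~\eqref{eq:copr} with $\mu=\frac12$, so $(c,\gamma)+C$ has the covering property. In general, $(c,\gamma)+C$ is a limit of such sets and is therefore lattice-free.

Write the facet inequalities of $B_h$ as $a\cdot x\le1$ for $a\in I_h$ and $a\cdot x\le0$ for $a\in J_h$. Since $B_h$ is bounded, on the cone defined by $J_h$ the least $\lambda\ge0$ with $x\in\lambda B_h$ is $\max_{a\in I_h}a\cdot x$. So $C$ is described by
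\[
a\cdot x_1+a'\cdot x_2\le2\quad(a\in I_1,\ a'\in I_2),\qquad a\cdot x_h\le0\quad(a\in J_h,\ h=1,2).
\]
Each of these inequalities is the only tight one at some point of $C\cap(\Z^n-(c,\gamma))$. For the first kind, pair translated lattice points from the relative interiors of the facets $a$ and $a'$. For the second kind, pair such a point of the facet $a$ with such a point of any facet in $I_{3-h}$. Hence $(c,\gamma)+C$ is maximal lattice-free and has $|I_1||I_2|+|J_1|+|J_2|$ facets. It has the covering property by Theorem~\ref{thm:limit}.

With $\gamma=\frac12$ we get $2k$ facets if $c\in\intr(B)$, and $2k-1$ facets if $c$ is in the relative interior of a facet. With $\gamma=0$ and $c\in\intr(B)$ we get $k+1$ facets. As $k$ runs from $n$ to $2^{n-1}$, we obtain all integers in $[n+1,2^{n-1}+1]\cup[2n-1,2^n]$. No value is skipped, because $2n-1\le2^{n-1}+2$.
\end{proof}

\paragraph{Rational simplices.} Let $B=\{x\in\R^n:Ax\ge h\}$ be a full-dimensional simplex with $A\in\Z^{(n+1)\times n}$ and $h\in\Z^{n+1}$. Denote by $[u]$ the class of $u\in\Z^{n+1}$ in the group $G:=\Z^{n+1}/A\Z^n$, and by $\one$ the all-ones vector. Put
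\[
\Gamma:=\{[u]:u\in\Z^{n+1}_+\},\qquad F:=[-h-\one].
\]
We call the semigroup $\Gamma$ \emph{symmetric about $F$} if, for every $g\in G$, exactly one of $g$ and $F-g$ lies in $\Gamma$.

\begin{theorem}\label{thm:simplex}
A maximal lattice-free simplex $B$ as above has the covering property if and only if $\Gamma$ is symmetric about $F$.
\end{theorem}

\begin{proof}
There is a vector $\omega>0$ with $\omega^{\mathsf T}A=0$, and it satisfies $\omega\cdot h<0$. The homothets of $B$ are the simplices $\Delta(y):=\{x:Ax\ge y\}$ with $y\in\R^{n+1}$ and $\omega\cdot y<0$. For such a $y$ put $g:=[\lfloor y\rfloor-h]$.

An integer point $z$ is interior to $\Delta(y)$ if and only if $Az\ge\lfloor y\rfloor+\one$. So $\Delta(y)$ is lattice-free if and only if $F-g\notin\Gamma$. Taking $y=h$ shows that $F\notin\Gamma$, so two elements of $\Gamma$ never add up to $F$. For $w\in\Z^n$, we have $\Delta(y)\subseteq B+w$ if and only if $\lfloor y\rfloor\ge h+Aw$. Such a $w$ exists if and only if $g\in\Gamma$. By Theorem~\ref{thm:hom}, symmetry therefore implies the covering property.

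Conversely, assume the covering property and let $g=[y-h]$ with $y\in\Z^{n+1}$. Then $F-g=[y'-h]$, where $y':=h-y-\one$. Since $\omega\cdot(y+y')<0$, at least one of $\Delta(y)$ and $\Delta(y')$ is a homothet of $B$. Theorem~\ref{thm:hom}(iii), applied to it, shows that $g\in\Gamma$ or $F-g\in\Gamma$.
\end{proof}

Every numerical semigroup arises in this way, through the correspondence of Scarf and Shallcross~\cite{SS} between the Frobenius problem and lattice-free simplices. Let $\omega=(\omega_0,\dots,\omega_n)$ be a positive integer vector with greatest common divisor $1$. Let the columns of $A$ be a basis of the lattice $\omega^\perp\cap\Z^{n+1}$. Then $[u]\mapsto\omega\cdot u$ identifies $G$ with $\Z$, and $\Gamma$ with the semigroup generated by $\omega_0,\dots,\omega_n$. Choose $h$ so that $F=\max(\Z\setminus\Gamma)$, and call the resulting simplex $B_\omega$.

This simplex is lattice-free because $F\notin\Gamma$. To see that it is maximal, write $F+\omega_i=\omega\cdot u$ with $u\in\Z_+^{n+1}$; necessarily $u_i=0$. Let $e_0,\dots,e_n$ be the unit vectors. The integer point $z$ with $Az=h+u+\one-e_i$ lies in the relative interior of the $i$th facet. Thus \emph{$B_\omega$ has the covering property exactly when $\omega_0,\dots,\omega_n$ generate a symmetric numerical semigroup}.

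\paragraph{Simplices that the three operations do not produce.} Let $S$ be a translate of a lattice in $\R^n$. Call a set $C$ \emph{decomposable} if, in suitable affine coordinates $\R^{n_1}\times\R^{n_2}$ with $n_1,n_2\ge1$, we have $S=S_1\times S_2$ and $C=\{(x_1,x_2):\phi_1(x_1)+\phi_2(x_2)\le1\}$ for some functions $\phi_1,\phi_2$. Every affine image of a coproduct is decomposable.

\begin{lemma}\label{lem:proj}
If $C$ is decomposable, there is a linear projection $\Pi\ne0,\mathrm{id}$ of $\R^n$ with the following property. Whenever $Z$ is the intersection of $S$ with a homothet of $C$, both $\Pi$ and $\mathrm{id}-\Pi$ map $Z-Z$ into itself.
\end{lemma}

\begin{proof}
In the product coordinates let $\Pi(x_1,x_2)=(x_1,0)$. A homothet of $C$ is again given by an inequality with separated variables. Let $z=(z_1,z_2)$ and $z'=(z_1',z_2')$ lie in $Z$. Adding their inequalities shows that $(z_1',z_2)\in Z$ or $(z_1,z_2')\in Z$. In either case, $(z_1'-z_1,0)$ and $(0,z_2'-z_2)$ both belong to $Z-Z$.
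\end{proof}

\begin{theorem}\label{thm:new}
Let $n\ge3$ and $q\ge2$ be integers, and put $\alpha:=qn+2$ and $\omega:=(\alpha,\alpha+1,\dots,\alpha+n)$.
\begin{itemize}
\item[(i)] The maximal lattice-free simplex $B_\omega\subseteq\R^n$ has the covering property. For fixed $n$, these simplices fall into infinitely many classes under affine unimodular maps.
\item[(ii)] No convex body sufficiently close to $B_\omega$ in the Hausdorff metric is decomposable with respect to $\Z^n$.
\item[(iii)] $B_\omega$ cannot be obtained from sets of dimension less than $n$ by repeated use of affine transformations, coproducts and limits.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The sums of $\ell$ generators are the integers from $\ell\alpha$ to $\ell(\alpha+n)$. So an integer $g=\ell\alpha+j$ with $0\le j<\alpha$ lies in $\Gamma$ if and only if $j\le\ell n$. It follows that $F=q\alpha+(qn+1)$. Moreover, $F-g=(q-\ell)\alpha+(qn+1-j)$ lies in $\Gamma$ if and only if $j>\ell n$. Hence $\Gamma$ is symmetric, as is known from~\cite{GR}, and Theorem~\ref{thm:simplex} applies.

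The last $n$ rows of $A$ have determinant $\pm\omega_0$. They map $B_\omega$ to a translate of the simplex $\{v\in\R^n_+:\sum_{i=1}^n\omega_iv_i\le F+\omega\cdot\one\}$. So $B_\omega$ has volume $(F+\omega\cdot\one)^n/(n!\,\omega_0\cdots\omega_n)$, which grows like $q^{n-1}$.

\smallskip
(ii) Use $A$ to identify $\R^n$ with $E:=\omega^\perp$ and $\Z^n$ with $E\cap\Z^{n+1}$. For an integer $g\ge0$ put
\[
Z_g:=\{u\in\Z_+^{n+1}:\omega\cdot u=g\}.
\]
Choose $y\in\Z^{n+1}$ with $\omega\cdot y=-g$. The lattice points of the homothet $\Delta(y-\frac12\one)$ of $B_\omega$ are exactly the points of $y+Z_g$, and they all lie in its interior. The same homothety, applied to a convex body close enough to $B_\omega$, therefore gives a set with the same lattice points.

Only finitely many values of $g$ are used below. If (ii) fails, Lemma~\ref{lem:proj} provides a projection $\Pi\ne0,\mathrm{id}$ of $E$ such that $\Pi$ and $\mathrm{id}-\Pi$ map $Z_g-Z_g$ into itself for all these values. Consider the following hyperplane of $E$:
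\[
H:=\{x\in E:\one\cdot x=0\}=\Big\{x\in\R^{n+1}:\sum_{i=0}^nx_i=\sum_{i=0}^ni\,x_i=0\Big\}.
\]
It has the basis $u_k:=e_{k-1}-2e_k+e_{k+1}$, $1\le k\le n-1$.

\emph{Step 1: $\Pi$ or $\mathrm{id}-\Pi$ vanishes on $H$.} Since $\alpha>2n$, we have $Z_{2\alpha+k}=\{e_i+e_j:i+j=k\}$ for $0\le k\le2n$. The subspaces $V_k:=\spn(Z_{2\alpha+k}-Z_{2\alpha+k})$ lie in $H$ and are $\Pi$-invariant. For $j<k$, let $H_{j,k}$ consist of the vectors of $H$ supported on $\{j,\dots,k\}$. This space has dimension $k-j-1$.

For $2\le k\le n$, the space $V_k$ lies in $H_{0,k}$ and contains $e_0+e_k-e_1-e_{k-1}\notin H_{0,k-1}$. Hence $H_{0,k}=V_2+\dots+V_k$, and this space is invariant. Reversing the coordinates preserves $H$ and exchanges $V_k$ with $V_{2n-k}$, so the spaces $H_{j,n}$ are invariant too. Therefore the line $H_{0,k+1}\cap H_{k-1,n}=\R u_k$ is invariant, and $\Pi u_k\in\{0,u_k\}$.

For $1\le k\le n-2$ we have
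\[
u_k+u_{k+1}=(e_{k-1}+e_{k+2})-(e_k+e_{k+1})\in V_{2k+1}.
\]
In every vector of $V_{2k+1}$ the coordinates $k$ and $k+1$ are equal, so this space contains neither $u_k$ nor $u_{k+1}$. As it is invariant, $\Pi$ must fix both of these vectors or annihilate both. This completes Step 1. Replacing $\Pi$ by $\mathrm{id}-\Pi$ if necessary, we may assume that $\ker\Pi=H$.

\emph{Step 2: an arithmetic contradiction.} For $0\le j\le n-2$ let $g_j:=(q+2)\alpha+j$. We claim that every $x\in Z_{g_j}$ has $x_{j+1}=0$. Since $q(\alpha+n)<g_j<(q+3)\alpha$, the sum $\one\cdot x$ is $q+1$ or $q+2$. If it is $q+2$, then $\sum_ii\,x_i=j<j+1$. If it is $q+1$, then $\sum_i(n-i)x_i=n-j-2<n-(j+1)$. In both cases $x_{j+1}=0$.

The vector
\[
w_j:=\big((q+1)e_0+e_j\big)-\big(qe_n+e_{j+2}\big)
\]
lies in $Z_{g_j}-Z_{g_j}$ and satisfies $\one\cdot w_j=1$. The vectors $w_j$ differ by elements of $H$, so $v:=\Pi w_j$ does not depend on $j$. Since $v\in Z_{g_j}-Z_{g_j}$ for every $j$, the vector $v$ is integral and $v_1=\dots=v_{n-1}=0$. Since $v-w_0\in\ker\Pi=H$, we also have $v_0+v_n=1$. Then $0=\omega\cdot v=\alpha+nv_n$, so $n$ divides $qn+2$. This is impossible for $n\ge3$.

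\smallskip
(iii) Call a maximal lattice-free polytope \emph{rigid} if it has the property in (ii). Rigidity is unchanged when an affine map is applied to both the polytope and the lattice, and no coproduct is rigid. It remains to show that a rigid polytope $B$ is not a limit $B_t\to B$ of maximal lattice-free sets that are not rigid. Rigidity is an open condition, so it suffices to see that $B_t$ converges to $B$ in the Hausdorff metric.

Every compact subset of $\intr(B)$ eventually lies in $B_t$. If Hausdorff convergence failed, convexity would give points $p_t\in B_t$ that converge, along a subsequence, to some $p\notin B$. By maximality, $\conv(B\cup\{p\})$ has an interior lattice point. That point would be interior to $B_t$ for large $t$ in the subsequence, a contradiction.
\end{proof}

For $n=3$ and $q=2$ the semigroup is generated by $8,9,10,11$, and $F=23$. In suitable coordinates, $B_\omega$ is the tetrahedron
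\[
x_1+4x_3\ge0,\qquad x_2-2x_1\ge0,\qquad x_1-2x_2-x_3\ge-5,\qquad x_2-2x_3\ge-1 .
\]

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:lift}(ii)]
Given a lifting $\pi$, put $\tilde\pi(p):=\inf_{r\in\R^n}\{\pi(p-r)+\psi(r)\}$. For any $s\in S$ and any vectors $p_j,r_j$, subadditivity and~\eqref{eq:valid} give
\[
\psi\Big(s-\sum_jp_j\Big)+\sum_j\big(\pi(p_j-r_j)+\psi(r_j)\big)\ge\psi\Big(s-\sum_j(p_j-r_j)\Big)+\sum_j\pi(p_j-r_j)\ge1 .
\]
The case of a single index $j$ shows that $\tilde\pi$ is finite. Taking infima over the $r_j$ shows that $\tilde\pi$ is a lifting. The choice $r=0$ gives $\tilde\pi\le\pi$, and subadditivity of $\psi$ gives $\tilde\pi\in\cF(\psi)$. So below every lifting there is one in $\cF(\psi)$, which proves the first assertion.

Changing the value of a lifting at the origin to $0$ preserves~\eqref{eq:valid}. Hence a minimal lifting $\pi$ has $\pi(0)\le0$, and $\pi(p)\le\pi(0)+\psi(p)\le\psi(p)$ for all $p$.
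\end{proof}

\end{document}
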